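# How Far Safe Splitting Goes, and What Matching Every Split Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Callers split large images so that vision-language models (VLMs) can find small objects, and they would like to avoid tuning the split for each model. Shi, Gan and Jiang proved that a simple rule, at a cost near a minimum $C_{\min}$, matches the recall of the whole-image call for every monotone model. We determine what it costs to come within $\varepsilon$ of *every* protected split of budget $B$. We assume a fixed token grid and evenly spread square targets, credit each target to one view of the competing split, and let the caller see the image only through the model. For $B$ at least twice the rule's cost and $\varepsilon\le 1/64$, the optimal cost is

$$\Theta\big(C_{\min}\,M\,\ln M\,\ln\ln M\,\ln\ln\ln M\big),\qquad M=\frac{B}{\varepsilon\,C_{\min}}.$$

One explicit list of views attains this cost, and no adaptive or randomized zoom agent does better. Nested or square views need order $C_{\min}M^2$. In the worst case, coming within 0.05 of every *shift* of the rule's own grid already costs more than $220\,C_{\min}$. The proof determines, up to a constant factor, how many sets are needed to fill every axis-parallel rectangle up to a given area. We also solve the version for disjoint boxes in every fixed dimension, which closes, for box-shaped bins, a logarithmic gap in the theory of data-independent histograms.

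## 1 Introduction

A drawing or a screenshot can be cut into views in many ways, and the best way depends on the model that reads them. Shi et al. (2026) give a guarantee that does not depend on the model. Call a model *monotone* if neither enlarging a view nor cropping it lowers detection. Their rule never zooms out and overlaps views by one object, and for a monotone model it cannot lose expected recall against the whole-image call.

That guarantee has one competitor. In their floor-plan experiments, a costlier recipe with smaller tiles beats the rule by 0.13 and 0.11 in recall for two models (their Table 2). Could a better rule, under the same assumption, be safe against such splits too?

**The short answer.** It can, up to any tolerance $\varepsilon$, when targets are evenly spread, but the price is high. Monotonicity transfers a competitor's detection only to a view that lies inside the competitor's view. A caller who does not know the competitor must therefore nearly fill every possible view from inside.

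**One parameter sets the price.** Let the competitor use $k$ views costing $B$ tokens in all, and let $C_{\min}$ be the minimum cost of protection of Shi et al. The ratio $M=B/(\varepsilon C_{\min})$ measures the precision required: the caller may leave about $1/M$ of a full view's area unfilled per competing view.

> **Three results** (fixed token grid, evenly spread targets; definitions in Section 3).
>
> **(1) Why matching is expensive.** Unknown view borders force many calls, and subdivision handles them inefficiently (Section 4).
>
> **(2) What it costs at best.** Overlapping views of many shapes are optimal, and three iterated logarithms are necessary (Section 5).
>
> **(3) What would make it cheaper.** If recall depends on a view's shape but not on position, the factor $1/\varepsilon$ becomes $\ln(1/\varepsilon)$ (Section 6).

| Caller's views | Models | Calls needed, up to constants |
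|---|---|---|
| arbitrary | monotone | $(k/\varepsilon)\ln M\ln\ln M\ln\ln\ln M$ |
| nested, or square | monotone | $(k/\varepsilon)\,M$ |
| arbitrary | monotone and position-blind | $k\ln(1/\varepsilon)\ln M$ |

*Table 1: The cost of coming within $\varepsilon\le1/64$ of every protected split of $k$ views, for $k$ at least twice the rule's count. Upper bounds use fixed lists of views. Lower bounds allow adaptive, randomized callers.*

**What a caller should conclude.** The rule's guarantee cannot be extended cheaply to other splits by monotonicity alone. A cheap extension needs measurements of the model or a further assumption. These are worst-case statements, and we report no experiments. Proposition 1 gives numbers at practical tolerances, while the iterated logarithms matter only asymptotically.

**Contributions.** **(1)** We find the optimal cost of matching every protected split, with an explicit construction (Theorem 1). **(2)** We solve the underlying geometric problem with overlaps (Theorem 2) and, for boxes, without them (Theorem 3). **(3)** We give tight bounds for restricted views and restricted models (Propositions 2 and 3).

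## 2 Related work

**Safe splitting.** We use the framework of Shi et al. (2026), including their crop-dominance lemma and their bound $C_{\min}$. Our hard models adapt the one in their Theorem 3(b), which answers only on crops of a designated call. Their Proposition 3 bounds an agent by following it on an image without the target, and we use the same device. They compare a split with the whole-image call, whereas we compare it with all protected splits at once.

**Choosing views at inference time.** SAHI uses slices of a fixed size (Akyon et al., 2022), while DC² and ZoomEye subdivide recursively (Wang et al., 2025; Shen et al., 2024). Vohra and Xu (2026) compare tiling and zooming empirically and recommend different procedures for different vendors. Zhou et al. (2026) choose crops greedily, with a guarantee for a geometric surrogate objective. We know of no earlier bound on recall against the best split that holds for all monotone models.

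**Data-independent histograms.** The closest mathematical work is that of Cormode et al. (2021). Their $\alpha$-binnings rebuild every box in $[0,1]^d$ from disjoint bins, up to volume $\alpha$. For fixed $d$ they give a lower bound of order $\alpha^{-1}\log^{d-1}(1/\alpha)$ bins and a dyadic construction of order $\alpha^{-1}\log^{2d-2}(1/\alpha)$. These are the best bounds we know of. Theorem 2 improves the planar lower bound for bins of any shape, even when overlaps are allowed. Theorem 3 closes the gap for box-shaped bins. Proposition 2 is analogous to their bound for a single partition.

**Approximating ranges.** Mnets place a stored set inside every heavy range and capture a constant fraction of it (Mustafa and Ray, 2017). Bracketing covers approximate each range with one inner and one outer set (Gnewuch, 2008). We allow unions of arbitrarily many stored sets. Charging stored sets for what they cover near a query's corner, under a hyperbola, is an idea from range-searching lower bounds (Chazelle, 1990). Our construction uses the fact that Halton points meet every large box (Rote and Tichy, 1996).

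## 3 Setting

**Views and units.** Images have a fixed size, targets are squares of side $m$, and coordinates are real. A view is an axis-parallel rectangle of the native image. It is sent with a fixed prompt at the largest scale the interface allows, and all its returned points are kept. We identify a view with its *interior*, the rectangle of centres whose target box it contains.

On a fixed $g\times g$ token grid, every call costs $N=g^2$ tokens. Fix the required number $S<g$ of tokens per target side, and take $mg/S-m$ as the unit of length. A view then reaches $S$ exactly when both sides of its interior are at most 1. We call such a view *admissible*.

The interior of the whole image is $\Omega=[0,A_x]\times[0,A_y]$, and we assume $A_x,A_y\ge1$. With $A=A_xA_y$, Theorem 3(c) of Shi et al. gives $C_{\min}=AN$. Their rule is the unit grid, which has $A_0=\lceil A_x\rceil\lceil A_y\rceil\le4A$ views. The *cells* are the $\lceil A_x\rceil\times\lceil A_y\rceil$ equal rectangles that tile $\Omega$; their sides lie in $(1/2,1]$. A *protected split* is a finite set of admissible views that covers $\Omega$.

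**Models and targets.** Let $\nu_R(U)$ be the expected number of targets centred in $U\subseteq R$ that view $R$ detects, divided by the expected number of targets in $\Omega$. A model is *monotone* if it satisfies Assumption 1 of Shi et al. Their Lemma 1 then gives

$$\nu_R(U)\ge\nu_Q(U)\qquad\text{whenever }U\subseteq R\subseteq Q.\tag{1}$$

Targets are *evenly spread* if the expected number in each $U\subseteq\Omega$ is proportional to its area $|U|$. No independence is assumed.

**The competitor.** The *assigned recall* of a split $\{Q_i\}$ is the supremum of $\sum_i\nu_{Q_i}(U_i)$ over partitions of $\Omega$ into sets $U_i\subseteq Q_i$. Each location is thus entrusted to its best view. This is the quantity through which Shi et al. prove safety. It gives no credit for targets cut by a border or for repeated attempts. Our lower bounds also hold against the competitor's ordinary hit recall, which is at least as large.

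**The caller.** A *policy* chooses views one at a time, using random coins and earlier responses. It has no other access to the image or the model. It detects a target if any of its calls does, and its recall is normalized like $\nu$. Its *cost* is its largest expected number of calls on any image, under any monotone model.

Its *regret against $k$ views* is the supremum of the competitor's assigned recall minus the policy's recall. The supremum is over monotone models, evenly spread targets and protected splits of at most $k$ views. Throughout,

$$k\ge2A_0,\qquad 0<\varepsilon\le\tfrac1{64},\qquad M=\frac{k}{\varepsilon A},\qquad \Phi(M)=M\ln M\,\ln\ln M\,\ln\ln\ln M.$$

Implied constants are absolute unless marked. Proofs are in Appendix A.

## 4 Why matching a tuned split is expensive

Regret is governed by the area that the caller fails to fill inside the competitor's views. Much of that area lies along borders whose positions the caller does not know.

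### 4.1 From recall to area

For a family $\mathcal F$ of sets, let $\mathcal F[Q]$ be the union of the members contained in $Q$. A policy's *blank run* is the random family of views it sends when every response is empty. The expected size of the blank run is at most the policy's cost.

**Lemma 1 (Regret and unfilled area).** *Let $\{Q_i\}$ be a protected split.*

*(a) For a monotone model and evenly spread targets, sending a fixed family $\mathcal F$ of views loses at most $A^{-1}\sum_i|Q_i\setminus\mathcal F[Q_i]|$ against the split's assigned recall.*

*(b) Assign to each $x\in\Omega$, measurably, a view $Q(x)\ni x$ of the split. There is a monotone model under which the split has assigned recall 1, while a policy with blank run $\mathcal F$ detects a lone target at $x$ only if $x\in\mathcal F[Q(x)]$.*

### 4.2 Unknown borders

The simplest competitor is the rule itself with its origin moved. This costs at most one more row and one more column of views.

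**Proposition 1 (Matching a shifted rule).** *Let a policy cost at most $\rho A$ calls, that is, $\rho\,C_{\min}$ tokens, and let the image hold one uniformly placed target. For some shift of the rule and some monotone model, the shifted rule has recall 1 and the policy has recall at most $\rho/16$. If $\rho\ge4$, its recall is also at most*

$$1-\frac{3+2\ln(\rho/4)}{\rho}.$$

Matching every shift within 0.10, 0.05 or 0.01 therefore takes more than 92, 220 or 1,480 times $C_{\min}$.

### 4.3 Unknown shapes

Call a family *nested* if any two of its members either have null intersection or lie one inside the other. Grids, quadtrees and the optional subdivision step of Shi et al. produce nested families.

**Proposition 2 (Nested and square views).** *Among policies whose views are always nested, the least cost of regret at most $\varepsilon$ against $k$ views is $\Theta(AM^2)$. The same holds among policies whose views are always square.*

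## 5 When one split matches all others, and what it costs

Views that cross one another reduce the quadratic cost to a nearly linear one.

### 5.1 The optimal cost

**Theorem 1 (The cost of matching every split).** *In the setting of Section 3, the least cost of a policy with regret at most $\varepsilon$ against $k$ views is $\Theta(A\,\Phi(M))$ calls, or $\Theta(C_{\min}\Phi(M))$ tokens. A deterministic protected split attains this order.*

Being protected, that split also keeps the original guarantee against the whole-image call. The geometric core of Theorem 1 is the following statement.

**Theorem 2 (Filling every rectangle).** *Consider families $\mathcal F$ of measurable sets such that $|Q\setminus\mathcal F[Q]|\le\alpha$ for every axis-parallel rectangle $Q\subseteq[0,1]^2$. As $\alpha\to0$, the smallest such family has size*

$$\Theta\Big(\frac1\alpha\,\ln\frac1\alpha\,\ln\ln\frac1\alpha\,\ln\ln\ln\frac1\alpha\Big),$$

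*and a family of rectangles attains this order.*

### 5.2 A rule that attains it

**Algorithm 1 (A split that matches all others).** The input is a precision $\beta\le e^{-16}$. Put $\Lambda=\ln(1/\beta)$.

1. Take the first $\lceil10080\,\Lambda\ln\Lambda/\beta\rceil$ Halton points $(z_1,z_2,\theta,\phi)\in[0,1]^4$ in bases 2, 3, 5 and 7.
2. Turn each point into the rectangle $[z_1,z_1+a]\times[z_2,z_2+b]$ with width $a=e^{-\Lambda\theta}$ and area $ab=\beta\exp(\Lambda^\phi/3)$.
3. Keep the rectangles that lie in the unit square. Add their images under its eight symmetries, and add the square itself.
4. Rescale this family onto every cell, send all the views, and return all their points.

The choice $1/\beta\asymp M\ln\ln\ln M$ gives Theorem 1. Each logarithm has its own source:

- The logarithm of the width ranges over an interval of length about $\ln M$.
- The double logarithm of $ab/\beta$ ranges over an interval of length about $\ln\ln M$.
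- The gaps along one side of a competing view add up to about $\beta\ln\ln\ln M$.

The lower bound shows that no other design saves any of these factors.

### 5.3 Without overlaps

If calls return only counts, their answers can be added only over disjoint regions. Requiring disjoint pieces raises the order of the answer.

**Theorem 3 (Filling with disjoint boxes).** *Fix $d\ge2$. Consider families of axis-parallel boxes such that every axis-parallel box $Q\subseteq[0,1]^d$ contains members with disjoint interiors that fill it up to volume $\alpha$. As $\alpha\to0$, the smallest such family has size $\Theta_d\big(\alpha^{-1}\ln^{2d-2}(1/\alpha)\big)$.*

The upper bound is the known dyadic one (Cormode et al., 2021). Our contribution is the lower bound.

### 5.4 Where the guarantee ends

**Uneven targets.** If the target density is at most $\Delta$ times uniform, the bound in Lemma 1(a) grows by at most the factor $\Delta$. Some restriction is needed. If the target sits at one unknown point, the competitor can add a view of side $\eta$ around it. By Lemma 1(b), a policy of cost $n$ then has recall at most $n\eta^2/A$ on average over the point, which tends to zero with $\eta$.

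**Other interfaces.** For a resolution-scaled interface, take as the unit the side of the largest square interior that fits the budget at $S$, assuming one exists. A sub-view still fits at the scale of its parent, so (1) holds, and the lower bounds on calls are unchanged. Each view that reaches $S$ is a union of boundedly many rectangles with sides at most 1, and each call costs between 1 and $N$ image tokens. Theorem 1 therefore holds with constants that depend on the interface and $S$. The numbers in Proposition 1 then count calls rather than tokens.

**What is not covered.** We bound recall only, and the many overlapping views can add duplicates and false points. The lower bounds do not apply to a caller who has tuning data or reads the pixels directly. They also use real coordinates, so they stop describing a digital image once the required precision falls below a pixel.

## 6 Where a stronger assumption pays

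The models in Lemma 1(b) react to where a view's borders fall. Call a monotone model *position-blind*, on given evenly spread targets, if there is a function $\pi$ such that $\nu_R(U)=\pi(a,b)|U|/A$ for every $a\times b$ view $R$ and every $U\subseteq R$. By (1), $\pi$ is non-increasing in each argument.

**Proposition 3 (Position-blind models).** *If regret is taken over position-blind models only, the least cost of regret at most $\varepsilon$ against $k$ views is $\Theta(k\ln(1/\varepsilon)\ln M)$.*

The dependence on $1/\varepsilon$ is now polylogarithmic, although the overhead over $k$ is still unbounded. The assumption would have to be tested, since current VLMs can be sensitive to shifts of the patch grid (Schild and de Melo, 2026).

## 7 Conclusion

Under monotonicity, matching the whole-image call costs a constant multiple of $C_{\min}$. Matching every protected split on evenly spread targets costs order $\Phi(M)$ times $C_{\min}$, whether the views are fixed in advance or chosen by an agent. The optimal cost for a known but uneven distribution of targets remains open.

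## References

F. C. Akyon, S. O. Altinuc and A. Temizel. 2022. Slicing aided hyper inference and fine-tuning for small object detection. *ICIP*.

B. Chazelle. 1990. Lower bounds for orthogonal range searching: II. The arithmetic model. *Journal of the ACM* 37(3).

G. Cormode, M. Garofalakis and M. Shekelyan. 2021. Data-independent space partitionings for summaries. *PODS*.

M. Gnewuch. 2008. Construction of minimal bracketing covers for rectangles. arXiv:0807.4446.

N. H. Mustafa and S. Ray. 2017. ε-Mnets: Hitting geometric set systems with subsets. *Discrete & Computational Geometry* 57.

G. Rote and R. F. Tichy. 1996. Quasi-Monte-Carlo methods and the dispersion of point sequences. *Mathematical and Computer Modelling* 23.

A. Schild and G. de Melo. 2026. Can't find Waldo: Evaluating VLMs' sensitivity to image resolution and detail level. arXiv:2609.31706.

H. Shen et al. 2024. ZoomEye: Enhancing multimodal LLMs with human-like zooming capabilities through tree-based image exploration. arXiv preprint.

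J. Shi, Y. Gan and S. Jiang. 2026. Why VLMs miss small objects, and when zooming in is safe. arXiv:2610.09313.

S. Vohra and M. Xu. 2026. Know when to zoom: How small is too small for vision-language models? arXiv:2611.22709.

W. Wang et al. 2025. Divide, conquer and combine: A training-free framework for high-resolution image perception in multimodal large language models. *AAAI*.

C. Zhou, S. Zhang, R. Qian, J. Cheng, F. Liu and W. Song. 2026. GRAIN: Shared-budget complementary re-observation for object detection. arXiv:2611.30770.

## A Proofs

Rectangles are axis-parallel and closed. Their boundaries have measure zero and affect no estimate.

### A.1 From recall to area: Lemma 1

**(a)** Fix a partition of $\Omega$ into sets $U_i\subseteq Q_i$. Divide $U_i\cap\mathcal F[Q_i]$ into disjoint pieces, each lying in one member $R\subseteq Q_i$ of $\mathcal F$. Apply (1) to each piece and add. The policy's recall is at least

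$$\sum_i\nu_{Q_i}(U_i\cap\mathcal F[Q_i])\ \ge\ \sum_i\nu_{Q_i}(U_i)-\frac1A\sum_i|Q_i\setminus\mathcal F[Q_i]|.$$

Take the supremum over partitions.

**(b)** On view $R$, let the model return exactly the target centres $x$ with $x\in R\subseteq Q(x)$. For the more general calls of Shi et al., such as packed or downsampled images, let $R$ be the interior of the bounding rectangle of the native region shown.

The response does not depend on scale. Cropping shrinks $R$, so a detected target remains detected as long as it remains interior. The model is therefore monotone, target by target. The view $Q(x)$ detects a target at $x$, so the split has assigned recall 1.

Fix the policy's coins and put a lone target at $x$. The policy follows its blank run until it receives a non-empty response. Such a response requires some $R\in\mathcal F$ with $x\in R\subseteq Q(x)$. ∎

The law of the blank run does not depend on the split. We may therefore draw the split at random, independently of $\mathcal F$, and bound the regret from below by the expectation of $|\{x:x\notin\mathcal F[Q(x)]\}|/A$.

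### A.2 Borders and shapes: Propositions 1 and 2

**Proof of Proposition 1.** Shift the unit grid uniformly at random and clip it to $\Omega$. Let $Q(x)$ be the view containing $x$. The uniform target $x$ is independent of its offset within its unclipped grid square.

Condition on this offset, and let $u,v\le1/2$ be the distances to the nearest vertical and horizontal grid lines. If $x\in R\subseteq Q(x)$, then $x$ is within $u$ of one specified vertical side of $R$ and within $v$ of one specified horizontal side. Each $R$ thus serves an area of at most $uv$. The conditional probability of detection is at most $\min(1,\rho uv)$.

The variables $u,v$ are independent and uniform on $[0,1/2]$, so the mean recall is at most $\rho/16$. Moreover, $w=4uv$ has density $\ln(1/w)$ on $(0,1)$. For $\rho\ge4$ the mean miss probability is therefore at least

$$\int_0^{4/\rho}\Big(1-\frac{\rho w}4\Big)\ln\frac1w\,dw=\frac{3+2\ln(\rho/4)}\rho.$$

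Some shift gives recall no larger than the mean. ∎

**Proof of Proposition 2.** For the upper bound, take a square grid of side $1/(4M)$ and send its squares that lie in $\Omega$. There are at most $16AM^2$ of them, and they fill every admissible view up to area $1/M$. By Lemma 1(a), the regret is at most $k/(MA)=\varepsilon$.

For the lower bound, put $k'=k-A_0\ge k/2$ and $r=\lfloor k'/(4\varepsilon A_0)\rfloor$. Then $r\ge M/64$ and $rA_0\ge k'$. Cut every cell into $r$ equal vertical strips. Let the competitor consist of the cells and $k'$ strips chosen uniformly at random. Assign $x$ to its strip if that strip is chosen, and to its cell otherwise.

Each strip is chosen with probability at least $4\varepsilon$. If the regret is at most $\varepsilon$, the points that lie in a member of $\mathcal F$ of width at most $1/r$ must therefore have expected area at least $3A/4$. Horizontal strips give the same conclusion for height, so the points with both properties have expected area at least $A/2$.

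In a nested family, or a family of squares, almost every such point lies in a single member with both sides at most $1/r$. Hence $\mathbb E|\mathcal F|\ge Ar^2/2$. ∎

### A.3 The lower bounds of Theorems 1 and 2

We construct a random rectangle with a thin zone along one side, such that every fixed rectangle fills very little of the zone on average.

**Lemma 2 (A hard zone).** *There is a constant $C_0$ with the following property. For every sufficiently small $\zeta$, there are a random admissible view $Q\subseteq\Omega$ and a random set $Z\subseteq Q$ of area $\zeta$ such that:*

*(i) $\Pr(x\in Z)\le4\zeta/A$ for every point $x$;*

*(ii) for every rectangle $R$,*
$$\mathbb E\big[|R\cap Z|\,\mathbf 1[R\subseteq Q]\big]\le\frac{C_0\,\zeta}{A\,\Phi(1/\zeta)}.$$

**Proof.** *Construction.* Put

$$T=\tfrac14\ln(1/\zeta),\qquad Y=\tfrac12\ln T,\qquad \beta=\zeta/\ln Y,$$

and take $\zeta$ so small that $Y\ge e$. Independently, draw $\ln t$ uniformly from $[Y,2Y]$ and $\ln p$ uniformly from $[-2T,-T]$. Put $q=\beta e^t/p$. Then $\sqrt T\le t\le T$ and $p,q\le e^{-T}\le1/2$.

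For $y\in[1,Y]$, define

$$j=te^{-y},\qquad u=pe^{-j},\qquad \delta=\frac\beta{jy}.$$

Note that $1\le j\le jy\le t$ and $du=uj\,dy$. Let $Z_0$ consist of the points $(u,v)$ with $y\in[1,Y]$ and $0\le v\le\delta/u$. Since $\delta/u\le\beta e^t/p=q$, this set lies in $[0,p]\times[0,q]$. Its area is

$$\int_1^Y\frac\delta u\,uj\,dy=\beta\int_1^Y\frac{dy}y=\zeta.$$

Draw $z$ uniformly from $[0,A_x/2]\times[0,A_y/2]$, independently of $t$ and $p$. Set $Q=z+[0,p]\times[0,q]$ and $Z=z+Z_0$. The density of $z$ is $4/A$, which gives (i).

*Averaging over position.* Let $R$ have size $a\times b$, and fix $(u,v)\in Z_0$. The conditions $R\subseteq Q$ and $z+(u,v)\in R$ confine $z$ to a set of area at most $\min(u,a)\min(v,b)$. They also require $a\le p$ and $b\le q$. Bounding $v$ by $\delta/u$ and integrating over $Z_0$, we find that the expectation in (ii) is at most $(4/A)\,\mathbb EG$, where

$$G=\mathbf 1[a\le p,\ b\le q]\int_1^Y\delta^2\min\Big(1,\frac au\Big)\min\Big(1,\frac{bu}\delta\Big)\,j\,dy.$$

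*Averaging over width.* Put $s=\max\{\ln(ab/\beta),\ln T\}$, a number that depends only on $R$ and $\zeta$. If $G>0$, then $ab\le pq=\beta e^t$. Since also $\ln T\le\sqrt T\le t$, it follows that $s\le t$.

Fix $t$ and $y$. Then $\ln u$ has density at most $1/T$, and the condition $a\le p$ reads $u\ge ae^{-j}$. We bound

$$I=\int_{ae^{-j}}^\infty\min\Big(1,\frac au\Big)\min\Big(1,\frac{bu}\delta\Big)\frac{du}u$$

in two ways. Dropping the second minimum gives $I\le j+1\le2j$. Alternatively, the ranges $u\ge a$ and $u\le\delta/b$ contribute at most 1 each, and the range between them contributes at most $\max\{0,\ln(ab/\delta)\}$. Because $\ln(ab/\delta)=\ln(ab/\beta)+\ln(jy)\le2s$ and $s\ge2$, this gives $I\le3s$. Thus $I\le3\min(j,s)$.

*Averaging over area.* The density of $t$ is at most $1/(Yt)$, and

$$\delta^2j\min(j,s)=\frac{\beta^2}{y^2}\min\Big(1,\frac{se^y}t\Big).$$

Therefore

$$
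\begin{aligned}
\mathbb EG&\le\frac{3\beta^2}{TY}\int_1^Y\frac{dy}{y^2}\int_s^\infty\min\Big(1,\frac{se^y}t\Big)\frac{dt}t\\
&=\frac{3\beta^2}{TY}\int_1^Y\frac{y+1}{y^2}\,dy\ \le\ \frac{6\beta^2\ln Y}{TY}\ =\ \frac{6\zeta^2}{TY\ln Y}.
\end{aligned}
$$

Since $TY\ln Y/\zeta\asymp\Phi(1/\zeta)$, this proves (ii). ∎

**Lower bound of Theorem 2.** Replacing each member of $\mathcal F$ by its bounding rectangle can only enlarge $\mathcal F[Q]$, so assume the members are rectangles. Apply Lemma 2 to the unit square with $\zeta=2\alpha$. For every outcome, $|Z\cap\mathcal F[Q]|\ge\zeta/2$. Summing (ii) over the members gives $|\mathcal F|\ge\Phi(1/\zeta)/(2C_0)$. ∎

**Lower bound of Theorem 1.** Let the policy have cost $n$, blank run $\mathcal F$ and regret at most $\varepsilon$. In Lemma 1(b), only views of area at most 1 detect anything, so $n\ge(1-\varepsilon)A$. This settles bounded $M$, and we assume from now on that $M$ is large.

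Put $k'=k-A_0$ and $\zeta=4\varepsilon A/k'$, so that $4/M\le\zeta\le8/M$. Draw independent copies $(Q_i,Z_i)$, $i\le k'$, from Lemma 2. The cells and the $Q_i$ form a protected split of at most $k$ views. Assign $x$ to the first $Q_i$ with $x\in Z_i$, and to its cell if there is none.

The policy misses a lone target anywhere in the disjoint sets

$$Z_i\setminus\Big(\mathcal F[Q_i]\cup\bigcup_{l<i}Z_l\Big).$$

By (i) and independence, the earlier zones remove expected area at most $4k'\zeta^2/A=16\varepsilon\zeta\le\zeta/4$ from $Z_i$. By (ii), $\mathcal F[Q_i]$ removes expected area at most $nC_0\zeta/(A\Phi(1/\zeta))$. Hence

$$\varepsilon A\ \ge\ k'\zeta\Big(\frac34-\frac{C_0\,n}{A\,\Phi(1/\zeta)}\Big).$$

Since $k'\zeta=4\varepsilon A$, we obtain $n\ge A\Phi(1/\zeta)/(2C_0)\asymp A\Phi(M)$. ∎

### A.4 The upper bounds of Theorems 1 and 2

**Lemma 3 (The rule fills every rectangle).** *The family $\mathcal F$ built in steps 1 to 3 of Algorithm 1 satisfies $|Q\setminus\mathcal F[Q]|=O(\beta\ln\ln\Lambda)$ for every rectangle $Q\subseteq[0,1]^2$.*

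**Proof.** *The Halton points meet every box in $[0,1]^4$ of volume $V=\beta/(3\Lambda\ln\Lambda)$.* An interval of length $\ell$ contains a base-$r$ elementary interval of length at least $\ell/(2r)$. The box therefore contains a product of elementary intervals in bases 2, 3, 5 and 7, of volume $1/P\ge V/3360$. By the Chinese remainder theorem, any $P$ consecutive Halton points include one in this product. Step 1 takes at least $3360/V\ge P$ points.

*Reduction to a triangle.* Let $Q$ have size $2p\times2q$, and put $t=\ln(pq/\beta)\le\Lambda$. If $t<6$, then $|Q|=O(\beta)$, so assume $t\ge6$.

The midlines and diagonals cut $Q$ into eight triangles. Since $\mathcal F$ is symmetric, it suffices to treat the points $x$ whose offset $(u,v)$ from the lower left corner satisfies $0\le v/q\le u/p\le1$. Put

$$u'=u/e,\qquad h=\ln(p/u')\ge1.$$

Points with $h>2t/3$ have $u/p<e^{1-2t/3}\le e^{-t/2}$. Their total area is at most $pqe^{-t}=\beta$.

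*Covering the other points.* For $1\le h\le2t/3$, put

$$\gamma=h\ln(t/h),\qquad v'=\frac\beta{u'\gamma}.$$

As a function of $h$, $\gamma$ is concave and exceeds 1 at both endpoints, so $\gamma\ge1$. We claim that $x\in\mathcal F[Q]$ whenever $v\ge v'$.

Consider the parameters $(z_1,z_2,\theta,\phi)$ for which

$$z_1\in[x_1-u',x_1],\quad z_2\in[x_2-v',x_2],\quad e^{-\Lambda\theta}\in[u',u'e^{h/3}],\quad \Lambda^\phi\in[h,t].$$

They form a box inside $[0,1]^4$, because $u'\ge pe^{-t}=\beta/q\ge\beta$, $u'e^{h/3}\le p$ and $1\le h\le t\le\Lambda$. The volume of this box is

$$u'v'\cdot\frac h{3\Lambda}\cdot\frac{\ln(t/h)}{\ln\Lambda}=V,$$

so it contains one of the Halton points. The rectangle $R$ of that point has width $a\in[u',p]$, and its height $b$ satisfies

$$v'\le\frac\beta{u'}=\frac{\beta e^{h/3}}{u'e^{h/3}}\ \le\ b\ \le\ \frac{\beta e^{t/3}}{u'}=\frac{\beta e^{t/3+h}}p\le q.$$

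The lower bounds on $a$ and $b$ give $x\in R$. The lower left corner of $R$ lies in the lower left quarter of $Q$, so the upper bounds give $R\subseteq Q$. This proves the claim.

*Adding the gaps.* Since $|du|=eu'\,|dh|$, the points with $v<v'$ have area at most

$$\int v'\,du=e\beta\int_1^{2t/3}\frac{dh}{h\ln(t/h)}=e\beta\big(\ln\ln t-\ln\ln\tfrac32\big)=O(\beta\ln\ln\Lambda).\qquad∎$$

**Upper bound of Theorem 2.** Take $\beta=c\alpha/\ln\ln\ln(1/\alpha)$ with a small constant $c$. By Lemma 3, the unfilled area is at most $\alpha$. The family has $O(\Lambda\ln\Lambda/\beta)=O(\Phi(1/\alpha))$ members. ∎

**Upper bound of Theorem 1.** Use this family on every cell, with $\alpha=\min\{1/(9M),\alpha_0\}$ for a small constant $\alpha_0$. This gives $O(A\Phi(M))$ admissible views. They include the cells, so they form a protected split.

An admissible view meets at most nine cells in positive area, and in each of them at most $\alpha$ of its area is unfilled. By Lemma 1(a), the regret is at most $9k\alpha/A\le\varepsilon$. ∎

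### A.5 Disjoint boxes: Theorem 3

Constants in this subsection depend on $d$.

**Upper bound.** Take the $O(r^{d-1}2^r)$ dyadic boxes of volume at least $2^{-r}$. Up to a null set, each side of $Q$ is a disjoint union of dyadic intervals, with at most two of each length. Their products tile $Q$. The products missing from the family have total volume at most

$$2^d\sum_{h>r}(h+1)^{d-1}2^{-h}=O(r^{d-1}2^{-r}).$$

Choose $2^r$ to be a sufficiently large constant times $\alpha^{-1}\ln^{d-1}(1/\alpha)$.

**Lower bound.** Let the family have $n$ members. Let $Q=z+[0,1/2]^d$, with $z$ uniform in $[0,1/2]^d$, and measure coordinates from $z$. For small $\delta$, put $T=\ln(1/\delta)$ and

$$Z=\Big\{u\in[\delta,1/2]^d:\ \prod_lu_l\le\delta\Big\}.$$

Integrating over $u_1,\dots,u_{d-1}\in[\delta^{1/d},1/2]$ shows that $|Z|\ge c\,\delta T^{d-1}$ for some $c>0$. Choose $\delta$ with $c\,\delta T^{d-1}=2\alpha$. The disjoint members chosen for $Q$ then cover at least half of $Z$.

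Consider a member $R=\prod_l[\xi_l,\xi_l+a_l]\subseteq Q$ that meets $Z$ in positive volume. Almost surely all $\xi_l>0$. Define its *class* as $i=\lceil\ln(\delta/\prod_l\xi_l)\rceil\ge1$. Every $u\in R\cap Z$ has $\xi_l\le u_l\le e^i\xi_l$. For any direction $l_0$, integrating first in that direction gives

$$|R\cap Z|\le\delta\prod_{l\ne l_0}i\min(1,a_l/\xi_l).\tag{2}$$

Call direction $l$ *long* if $a_l\ge\xi_le^{Ki^3}$, where the constant $K\ge2$ is chosen below.

*Members with at most one long direction.* Suppose no direction other than $l_0$ is long. For a fixed member, $\xi$ has density at most $2^d$, and

$$d\xi=d\Big(\prod_l\xi_l\Big)\prod_{l\ne l_0}\frac{d\xi_l}{\xi_l}.$$

In class $i$, the product $\prod_l\xi_l$ is at most $\delta e^{1-i}$. Over the values of $\xi_l$ for which $l$ is not long, the integral of $\min(1,a_l/\xi_l)\,d\xi_l/\xi_l$ is $Ki^3+1$. Sum (2) over $l_0$ and $i$. The expected volume that one member covers in this way is at most

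$$d\,2^d\delta^2\sum_{i\ge1}e^{1-i}\big(i(Ki^3+1)\big)^{d-1}=C_K\delta^2.$$

*Members with two long directions.* Here we use disjointness. Consider the chosen members that are long in directions 1 and 2. Fix $u_3,\dots,u_d\in[\delta,1/2]$, avoiding the faces of the members, and put $\delta'=\delta/(u_3\cdots u_d)$.

A member that meets this slice of $Z$ in positive area has *slice class* $j=\lceil\ln(\delta'/(\xi_1\xi_2))\rceil$, with $1\le j\le i$. It covers area at most $j\delta'$ of the slice, and it satisfies

$$\xi_1\ge\delta e^{-j},\qquad a_1\ge\xi_1e^{Kj^3},\qquad a_2\ge\xi_2e^{Kj^3}.$$

Since $a_1\le1$, we get $Kj^3\le T+j$. Hence $j\le T$, $Kj^3\le2T$ and $\ln\xi_1\in[-2T,0]$.

Suppose two members of slice class $j$ had values of $\ln\xi_1$ less than $Kj^3/2$ apart. Their values of $\ln\xi_2$ would be less than $Kj^3/2+1\le Kj^3$ apart, and the two members would overlap. So slice class $j$ has at most $1+4T/(Kj^3)\le6T/(Kj^3)$ chosen members.

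All slice classes together thus cover at most $(6T\delta'/K)\sum_jj^{-2}\le10T\delta'/K$. Integrating over $u_3,\dots,u_d$ and summing over pairs of directions gives volume at most $5d^2\delta T^{d-1}/K$. Choose $K$ so large that this is at most $|Z|/4$.

*Conclusion.* For almost every $z$, members of the first kind cover at least $|Z|/4\ge\alpha/2$. Taking expectations gives $nC_K\delta^2\ge\alpha/2$. Since $\delta\asymp\alpha/T^{d-1}$ and $T\asymp\ln(1/\alpha)$, this is the claimed bound. ∎

### A.6 Position-blind models: Proposition 3

The *tiles of shape $(i,j)$* are obtained by cutting every cell into $2^i\times2^j$ equal rectangles. Their *level* is $h=i+j$. Level $h$ has $h+1$ shapes, with $A_02^h$ tiles each.

**Upper bound.** For every shape with $2^h\le4M$, send $\min(4k,A_02^h)$ of its tiles. The levels with $A_02^h\le4k$ cost $O(k\ln M)$ together. There are $O(\ln(1/\varepsilon))$ other levels, and each costs $O(k\ln M)$.

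For a threshold $\lambda\in[0,1]$, call a view *good* if its value of $\pi$ exceeds $\lambda$. Let $G_\lambda$ be the union of the policy's good views and $G'_\lambda$ the union of the competitor's. Entrusting each point to its best view shows that the policy's recall is at least $A^{-1}\int_0^1|G_\lambda|\,d\lambda$. Likewise, the competitor's assigned recall equals $A^{-1}\int_0^1|G'_\lambda|\,d\lambda$. It suffices to show that $|G_\lambda|\ge|G'_\lambda|-\varepsilon A$.

If the competitor has no good view of area at least $1/M$, then $|G'_\lambda|\le k/M=\varepsilon A$. Otherwise, let its good view of largest area have size $a\times b$. Some tile shape has size $p\times q$ with $a/2\le p\le a$ and $b/2\le q\le b$. These tiles are good, and their level satisfies $2^h\le1/(pq)\le4M$. Hence

$$|G_\lambda|\ge\min(4kpq,A)\ge\min(kab,A)\ge|G'_\lambda|.$$

**Lower bound.** Put $k'=k-A_0$ and $D=k'/A_0\ge1$. Fix a shape of size $p\times q$ whose level satisfies $D\le2^h\le D/(2\varepsilon)$. Let the model return all interior targets of any view of width at most $p$ and height at most $q$, and nothing on other views. This model is monotone and position-blind.

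The cells together with $k'$ tiles of this shape have assigned recall at least $k'pq/A=D2^{-h}\ge2\varepsilon$. On a lone uniform target, the policy must therefore have recall at least $k'pq/(2A)$. As in Lemma 1(b), it follows its blank run $\mathcal F$ until it detects the target. Writing $a_R\times b_R$ for the size of $R$, we obtain

$$\mathbb E\sum_{R\in\mathcal F}\frac{a_Rb_R}{pq}\,\mathbf 1[a_R\le p,\ b_R\le q]\ \ge\ \frac{k'}2.$$

Add this inequality over all eligible shapes. The values of $p$ and of $q$ form geometric sequences of ratio 2, so each $R$ contributes at most 4 in total.

The eligible levels fill an interval of length $\log_2(1/(2\varepsilon))\ge5$. Each level in its upper half has at least $\frac12\log_2(D/(2\varepsilon))\asymp\ln M$ shapes. Hence $\mathbb E|\mathcal F|$ is at least a constant times $k\ln(1/\varepsilon)\ln M$. ∎
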